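\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\nr}[1]{\Vert #1\Vert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\xs}{x^{\star}}
\newcommand{\ys}{y^{\star}}
\newcommand{\zs}{z^{\star}}
\newcommand{\Fs}{F^{\star}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\out}{\mathrm{out}}

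\title{A Dimension-Free Smoothed Error Bound for Convex Optimization and a Randomized Primal-Dual Algorithm with Squared Last-Iterate Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every convex-concave problem on a box satisfies an error bound once its linear terms and the position of the box are perturbed by independent noise.
The constants depend only on the noise, and not on the function or the dimension.
Measured per coordinate, the objective grows quartically in the Euclidean distance and cubically in the $\ell_1$-distance, and the distance to the solution is bounded by the cube root of the KKT residual.
The two Euclidean exponents are sharp.
From this bound we derive a randomized block-coordinate primal-dual algorithm with last-iterate rates $\Ot(n^2/k^2)$ under convexity and $\Ot(n^4/k^4)$ under strong convexity, for $n$ blocks and $k$ block updates.
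These are the squares of the worst-case rates.
They hold for every coupling matrix, on the primal residual, the dual residual, and the duality gap.
For linear and quadratic problems, Gaussian noise in the cost vector and the right-hand side is enough, with a loss of $o(1)$ in the exponents.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper studies the nonsmooth convex problem
\begin{equation}\label{eq:P}
\Fs:=\min_{x\in X}\Big\{F(x):=h(x)+\sum_{i=1}^nf_i(x_i)+\ip{c,x}+g(Kx-b)\Big\},\quad g(w):=\max_{y\in Y}\{\ip{w,y}-\psi(y)\},\tag{P}
\end{equation}
where $X\subset\R^p$ and $Y\subset\R^d$ are boxes, $K\in\R^{d\times p}$, the functions $f_i$, $h$, and $\psi$ are real-valued and convex, and $h$ is smooth.
We write $f:=\sum_if_i$ and $N:=p+d$.
Problem \eqref{eq:P} contains the box-constrained forms of least absolute deviation regression, support vector machines, anisotropic total variation models, and linear programs with $\ell_1$-penalized constraints.
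Its dual is
\begin{equation}\label{eq:D}
D^{\star}:=\max_{y\in Y}\Big\{D(y):=\min_{x\in X}\Lc(x,y)\Big\},\qquad \Lc(x,y):=\Lc_0(x,y)+\ip{c,x}-\ip{b,y},\tag{D}
\end{equation}
with $\Lc_0(x,y):=h(x)+f(x)+\ip{Kx,y}-\psi(y)$.
Our aim is to solve \eqref{eq:P} and \eqref{eq:D} faster than the worst-case theory guarantees when $\Lc_0$ is arbitrary and the remaining data are noisy.

\medskip\noindent\textbf{Motivation.}
Tran-Dinh and Liu \cite{TL} gave a randomized block-coordinate primal-dual method whose last primal iterate converges at the rate $\Oc(n/k)$, and at the rate $\Oc(n^2/k^2)$ if $f$ is strongly convex.
These exponents agree with the worst-case lower bounds \cite{OX,WS}.
Their experiments, however, show faster convergence under a modified parameter rule.
It is natural to ask whether the worst-case exponents survive noise in the data.

A useful answer must meet two requirements.
It should allow any matrix $K$, because the matrices in applications are sparse and structured.
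It should also be independent of the dimension, because these methods make far fewer passes over the data than there are variables.
We give such an answer: noise of a fixed level doubles both exponents.

\medskip\noindent\textbf{Related work.}
Worst-case rates for randomized primal-dual methods appear in \cite{ACW,ATFC,CERS,TL}.
A better worst-case exponent is known for games on a simplex \cite{KOS}, whose geometry differs from that of \eqref{eq:P}.
Restarted methods converge faster under an error bound \cite{AHLL,Fer,RdA,XF}, but the constant in that bound is a condition number of the instance and can be arbitrarily bad.
Quadratic growth is generic for semialgebraic problems \cite{DIL}, again with no control of the constant.

Smoothed and average-case analyses \cite{ST} bound such condition numbers by polynomials in the dimension.
For first-order methods, this was done by Anagnostides and Sandholm \cite{AS} for games with a perturbed payoff matrix, and by Xiong \cite{Xio} for linear programs with an i.i.d.\ sub-Gaussian matrix.
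The latter bound allows about $p^{2.5}d^{0.5}$ iterations before linear convergence starts.
Dimension-free average-case rates are known for unconstrained quadratics with a prescribed spectral density \cite{PS}.

\medskip\noindent\textbf{Contribution.}
We obtain the following results.
\begin{itemize}
\item[(a)] We prove dimension-free growth and error bounds for an arbitrary convex-concave function $\Lc_0$, when $b$, $c$, and the positions of $X$ and $Y$ are random (Theorems~\ref{th:growth} and~\ref{th:eb}).
No smoothness, separability, or polyhedral structure is needed.
The Euclidean exponents cannot be improved even for $\Lc_0=0$.
\item[(b)] We design a randomized block-coordinate algorithm whose expected duality gap per coordinate is $\Ot(n^2/k^2)$ under convexity and $\Ot(n^4/k^4)$ under strong convexity (Theorems~\ref{th:cvx} and~\ref{th:scvx}).
Its output also approaches the solution at a dimension-free rate.
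\item[(c)] We treat two special cases.
For linear and quadratic problems on fixed boxes, it suffices to add Gaussian noise to $b$ and $c$.
For smooth composite minimization, the rate is $\Ot(n^4/k^4)$ without strong convexity.
\end{itemize}

\noindent\textbf{Comparison.}
Unlike \cite{AS,PS,Xio}, we place no randomness in $K$, $h$, $f$, or $\psi$.
Unlike \cite{AS,Xio}, our iteration bounds contain neither $p$ nor $d$.

Several ingredients have earlier sources.
Averaging a monotone response over a random coefficient, as in Lemma~\ref{le:response}, is the mechanism of \cite{AW,BV}.
Discarding inactive constraints is classical in randomized linear programming \cite{Cla}, and reserving part of the randomness for later use is the sprinkling method of percolation theory.
In dithered quantization \cite{Jac}, randomly shifted constraints cut a \emph{fixed} set of small mean width down to small diameter.
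Our set of near-optimal points depends on the shifts, and the main new step, Lemma~\ref{le:key}, is a coupling that removes this dependence.
The algorithm uses the coordinate method of \cite{LLX} and an increasing penalty in the spirit of \cite{TFC,TL}.

The results have limits.
The dual domain is bounded, so the hard equality constraints allowed in \cite{TL} are not covered.
The constants are polynomial in the inverse noise level for Cauchy shifts but exponential for Gaussian ones, and Section~\ref{sec:examples} shows that the growth bound cannot avoid this.
We do not prove that the new algorithmic exponents are optimal.

\medskip\noindent\textbf{Content.}
Section~\ref{sec:background} describes the noise model.
Section~\ref{sec:main} states the error bounds, the algorithm, and its rates.
Section~\ref{sec:examples} tests the bounds on two examples, and Section~\ref{sec:proofs} contains the proofs.

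\section{Assumptions and Background}\label{sec:background}
\subsection{Notation}
We write $\nr{\cdot}$ for the Euclidean or spectral norm, $t_+:=\max\{t,0\}$, and $[p]:=\{1,\dots,p\}$.
The indicator function and the normal cone of $X$ are $\iota_X$ and $\Nc_X$.
The index $i$ refers to blocks and the index $l$ to single coordinates.
The $i$-th column block of $K$ is $K_i$.
The letter $C$ denotes absolute constants, and $\Ot$ hides logarithmic factors.

After rescaling the variables, all sides of the boxes have length one.
We put $z:=(x,y)$, $\xi:=(c,b)$, and
\[
Z:=X\times Y=a+[0,1]^N,\qquad a\in\R^N .
\]
The squared diameter of $Z$ is $N$, so we measure objective errors and squared distances per coordinate, that is, relative to $N$.

\subsection{Noise model and optimality condition}
The function $\Lc_0$ is fixed first, and $(\xi,a)$ is drawn afterwards.

\begin{assumption}\label{as:noise}
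The $2N$ entries of $\xi$ and $a$ are independent.
Each $\xi_l$ has a density bounded by $\phi$.
Each $a_l$ has a density $\pi_l$ such that, with probability at least $1-\delta$,
\begin{equation}\label{eq:flat}
\sup_{|u-a_l|\le1}\pi_l(u)\le\kappa\inf_{|u-a_l|\le1}\pi_l(u).
\end{equation}
We set $\Gamma:=\kappa^2\phi$.
\end{assumption}

The condition on $\xi$ is the bounded-density model of \cite{BV}.
All the distributions may be centered anywhere.
Cauchy shifts of scale $\alpha$ satisfy \eqref{eq:flat} with $\kappa=(1+2/\alpha)^2$ and $\delta=0$.
Laplace shifts of scale $\alpha$ satisfy it with $\kappa=e^{2/\alpha}$ and $\delta=0$.
For Gaussian shifts of variance $\alpha^2$, the log-density varies by at most $(4t+1)/(2\alpha^2)$ on $[a_l-1,a_l+1]$ when $|a_l-\E a_l|\le t$.
Hence, for any $\delta\in(0,1)$, we may take
\begin{equation}\label{eq:gausskappa}
\log\kappa=\frac{1}{2\alpha^2}+\frac{2\sqrt{2\log(2/\delta)}}{\alpha}.
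\end{equation}

The next assumption is needed only for the algorithm.

\begin{assumption}\label{as:struct}
For each $i\in[n]$, we have $\nr{K_i}\le\bar K$, the partial gradient $\nabla_ih$ is $L_h$-Lipschitz in $x_i$, and $f_i$ is $\mu_f$-strongly convex with $\mu_f\ge0$.
The proximal operators of $f_i+\iota_{X_i}$ and $\psi+\iota_Y$ are available, where $X_i$ is the $i$-th block of $X$.
\end{assumption}

Since $Z$ is compact, $\Lc$ has a saddle point $\zs=(\xs,\ys)$ on $Z$, and $\Fs=D^\star$.
Lemma~\ref{le:structure} shows that $\zs$ is almost surely unique.
It is characterized by $0\in\Mc(\zs)$, where
\[
\Mc(z):=\big(\partial_x\Lc(x,y)+\Nc_X(x)\big)\times\big(\partial_y(-\Lc)(x,y)+\Nc_Y(y)\big).
\]
We call any $r=(r_x,r_y)\in\Mc(z)$ a KKT residual of $z$.
By the subgradient inequality,
\begin{equation}\label{eq:res}
\Lc(x,y')-\Lc(x',y)\le\ip{r,z-z'}\qquad\text{for all }z'\in Z .
\end{equation}

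\noindent\textbf{Duality gap.}
Our criterion is $F(x)-D(y)$, the sum of the primal and dual residuals.
Its expectation is taken over the data and over the random choices of the algorithm.
The optimizations defining $F$ and $D$ are performed inside the expectation.

\section{A Smoothed Error Bound and a Randomized Primal-Dual Algorithm}\label{sec:main}
\subsection{Dimension-free growth and error bounds}
In this subsection, $\Lc_0:\R^p\times\R^d\to\R$ is \emph{any} convex-concave function, and $F(x):=\max_{y\in Y}\Lc(x,y)$.
We allow $d=0$, in which case $F$ is an arbitrary convex function plus $\ip{c,\cdot}$.
The two theorems below are proved in Subsections~\ref{subsec:growth} and~\ref{subsec:eb}.

\begin{theorem}\label{th:growth}
Let Assumption~\ref{as:noise} hold, let $\epsilon>0$, and put $X_\epsilon:=\{x\in X:F(x)\le\Fs+\epsilon p\}$.
Then
\begin{equation}\label{eq:growth}
\left\{\begin{aligned}
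\E\sup_{x\in X_\epsilon}\tfrac1p\nr{x-\xs}^2&\le46\,(\Gamma\epsilon)^{1/2}+\delta &&\text{(quartic growth)},\\
\E\sup_{x\in X_\epsilon}\tfrac1p\nr{x-\xs}_1&\le18\,(\Gamma\epsilon)^{1/3}+\delta &&\text{(cubic growth)}.
\end{aligned}\right.
\end{equation}
The same bounds hold for the dual problem, with $d$ in place of $p$.
\end{theorem}

\begin{theorem}\label{th:eb}
Let Assumption~\ref{as:noise} hold.
For every $\theta>0$, there is a random variable $\Xi_\theta\ge0$, depending only on $(\xi,a)$, with $\E\Xi_\theta\le(2600\,\Gamma\theta+6\delta)N$, such that almost surely
\begin{equation}\label{eq:eb}
\nr{z-\zs}^2\le\frac{2\nr{r}^2}{\theta^2}+\Xi_\theta\qquad\text{for all }z\in Z\text{ and }r\in\Mc(z).
\end{equation}
In particular, if $Z_\epsilon$ is the set of points with a KKT residual of norm at most $\epsilon\sqrt N$, then
\begin{equation}\label{eq:holder}
\E\sup_{z\in Z_\epsilon}\tfrac1N\nr{z-\zs}^2\le460\,(\Gamma\epsilon)^{2/3}+6\delta .
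\end{equation}
\end{theorem}

\begin{remark}
These bounds hold simultaneously for all points, so they apply to the iterates of any algorithm.
Aldous and Percus \cite{AP} predicted a cubic relation between excess cost and $\ell_1$-distance for random matching and traveling salesman problems.
Our model is different from theirs, but \eqref{eq:growth} shows that no convex problem in it is flatter than their prediction.
\end{remark}

\subsection{The main idea and the full algorithm}
\noindent\textbf{Main idea.}
For a center $(\dot x,\dot y)\in Z$ and weights $\lambda\ge0$ and $\beta>0$, consider
\begin{equation}\label{eq:sub}
\min_{x\in X}\max_{y\in Y}\Big\{\tilde\Lc(x,y):=\Lc(x,y)+\tfrac\lambda2\nr{x-\dot x}^2-\tfrac\beta2\nr{y-\dot y}^2\Big\}.
\end{equation}
The approach has three parts, which we describe for $h=0$ and $\mu_f=0$.
\begin{itemize}
\item If $\lambda\beta=\tau^2$, then accelerated coordinate descent solves \eqref{eq:sub} in $\Ot(n+n\bar K/\tau)$ block updates.
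\item With $\lambda=\beta=\tau$, \eqref{eq:sub} is a proximal point step.
By \eqref{eq:eb}, such steps contract until the squared distance to $\zs$ is $\Oc(\Gamma\tau N)$.
The KKT residual alone then bounds the gap only by a multiple of $\tau^{3/2}N$.
\item To reach the order $\tau^2N$, we freeze the dual center and repeatedly halve $\beta$ and double $\lambda$.
This leaves the cost per step unchanged, while \eqref{eq:eb} keeps the multipliers near the frozen center.
The dual point is obtained symmetrically.
\end{itemize}

\noindent\textbf{The full algorithm.}
Given $\eta>0$, the routine $\Solve(\dot x,\dot y,\lambda,\beta)$ returns a point of $Z$ whose duality gap in \eqref{eq:sub} has expectation at most $\eta N$, conditionally on the data and the past.
Lemma~\ref{le:inner} implements it by the accelerated proximal coordinate gradient method (APCG) of \cite{LLX}.

\begin{algo}[Randomized block-coordinate primal-dual algorithm]\label{alg}\ \par\nobreak
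\noindent\textbf{Initialization.} Given $0<\epsilon\le1/(4\Gamma)$, set
\[
\tau:=\sqrt{\epsilon/\Gamma},\qquad J:=\big\lceil\log_2(1/\sqrt{\Gamma\epsilon})\big\rceil,\qquad\eta:=\epsilon/J .
\]
Set $\gamma:=\tau$ if $\mu_f=0$, and $\gamma:=\mu_f$ otherwise.
Let $z^0$ be the center of $Z$.
\begin{enumerate}
\item For $j=0,\dots,J$, compute $z^{j+1}:=\Solve(x^j,y^j,\gamma-\mu_f,\tau)$.
Set $(\hat x,\hat y):=z^{J+1}$.
\item Set $u^0:=\hat x$.
For $j=0,\dots,J$, let $u^{j+1}$ be the $x$-part of $\Solve(u^j,\hat y,2^j\gamma-\mu_f,2^{-j}\tau)$.
Return $x^{\out}:=u^{J+1}$.
\item If $\mu_f>0$, return $y^{\out}:=\hat y$.
Otherwise, set $w^0:=\hat y$, let $w^{j+1}$ be the $y$-part of $\Solve(\hat x,w^j,2^{-j}\tau,2^j\tau)$ for $j=0,\dots,J$, and return $y^{\out}:=w^{J+1}$.
\end{enumerate}
\end{algo}

\noindent\textbf{Per-iteration complexity.}
One block update uses a partial gradient of $h$, a proximal step on one $f_i$, a proximal step on $\psi$, and one product with each of $K_i$ and $K_i^\top$.
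These are the operations used in \cite{TL}.
The outputs are the final iterates of their loops, with no averaging added.

\subsection{Convergence guarantees under general convexity}
The following theorem is proved in Subsection~\ref{subsec:cvx}.

\begin{theorem}\label{th:cvx}
Let Assumptions~\ref{as:noise} and~\ref{as:struct} hold with $\mu_f=0$ and $\delta\le\sqrt{\Gamma\epsilon}$.
Then the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rates}
\left\{\begin{aligned}
\E[F(x^{\out})-\Fs]&\le C\epsilon N&&\text{(primal residual)},\\
\E[D^\star-D(y^{\out})]&\le C\epsilon N&&\text{(dual residual)},\\
\E\nr{z^{\out}-\zs}^2&\le C\sqrt{\Gamma\epsilon}\,N&&\text{(distance to the solution)}.
\end{aligned}\right.
\end{equation}
The total number of block updates is
\[
k\le Cn\sqrt Q\,\log^2\Big(\frac{nQ}{\Gamma\epsilon}\Big),\qquad\text{where }Q:=1+\frac{L_h+\Gamma\bar K^2}{\epsilon}.
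\]
\end{theorem}

\begin{remark}
The gap per coordinate is thus $\Ot\big((L_h+\Gamma\bar K^2)n^2/k^2\big)$.
In the same normalization, the coupling term in the worst-case guarantee is $\Oc(\bar Kn/k)$.
As far as the rate is concerned, the noise acts like strong convexity of modulus $1/\Gamma$, although the perturbed problem may still be a linear program.
\end{remark}

\subsection{Convergence guarantees under strong convexity}
Strong convexity doubles the exponent once more.
The proof is in Subsection~\ref{subsec:scvx}.

\begin{theorem}\label{th:scvx}
Let Assumptions~\ref{as:noise} and~\ref{as:struct} hold with $\mu_f>0$ and $\delta\le\sqrt{\Gamma\epsilon}$.
Then the output of Algorithm~\ref{alg} satisfies \eqref{eq:rates}, and the total number of block updates is
\[
k\le Cn\sqrt Q\,\log^2\Big(\frac{nQ(1+\Gamma\mu_f)}{\Gamma\epsilon}\Big),\qquad\text{where }Q:=1+\frac{L_h}{\mu_f}+\frac{\bar K^2}{\mu_f}\sqrt{\frac\Gamma\epsilon}.
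\]
\end{theorem}

Once the last term of $Q$ dominates, the gap per coordinate is $\Ot\big(\Gamma\bar K^4n^4/(\mu_f^2k^4)\big)$.

\subsection{Two special cases}
\subsubsection{Linear and quadratic problems on fixed boxes}
When $\Lc_0$ is quadratic, moving the box is equivalent to changing the linear terms.
The box therefore need not be perturbed.

\begin{corollary}\label{co:lp}
Let $\Lc_0(x,y)=\frac12\ip{Hx,x}+\ip{Kx,y}$, where $H\succeq0$ and $\nr H+\nr K\le M$ with $M>0$.
Let $Z=[0,1]^N$, and let $\xi$ be Gaussian with any mean and covariance $\sigma^2I$.
For every $\delta\in(0,1)$, Theorems~\ref{th:growth}--\ref{th:scvx} remain valid with this model in place of Assumption~\ref{as:noise}, where
\[
\phi=\frac1\sigma,\qquad\log\kappa=\frac{2M^2}{\sigma^2}+\frac{6M}{\sigma}\sqrt{\log(2/\delta)}.
\]
\end{corollary}

The proof is in Subsection~\ref{subsec:cor}.
For fixed $M$ and $\sigma$, the choice $\delta=\sqrt{\epsilon/\sigma}$ gives $\Gamma=\epsilon^{-o(1)}$ as $\epsilon\to0$.
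Thus, for \emph{every} matrix $K$ with $\nr K\le M$, the perturbed linear program is solved to gap $\epsilon N$ in $\Ot(\epsilon^{-1/2-o(1)})$ passes over the data.
The worst-case guarantee is $\Oc(\epsilon^{-1})$ passes.

\subsubsection{Smooth composite minimization}
Let $d=0$ and $\mu_f=0$, and stop Algorithm~\ref{alg} after Step~1.
Comparing $\hat x$ with $\xs$ in the last subproblem gives
\[
\E[F(\hat x)-\Fs]\le\tfrac\tau2\E\nr{x^J-\xs}^2+\eta N,
\]
which is at most $C\epsilon N$ by \eqref{eq:phase1} below.
By Lemma~\ref{le:inner}, the cost is $\Ot(n\sqrt{1+L_h/\tau})$ block updates.
The rate is therefore $\Ot(\Gamma L_h^2n^4/k^4)$, against $\Oc(L_hn^2/k^2)$ in the worst case.

\section{Examples}\label{sec:examples}
\subsection{The Euclidean exponents are sharp}
Take $d=0$, $\Lc_0=0$, and $c_l$ uniform on $[0,1/\phi]$, so that $\xs=a$.
For $t<1/\phi$, obtain $x$ by moving every coordinate with $c_l\le t$ to its upper bound.
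A KKT residual of $x$ is given by $r_l=c_l$ on these coordinates and $r_l=0$ elsewhere.
As $p\to\infty$,
\[
\tfrac1p\nr{x-\xs}^2\to\phi t,\qquad\tfrac1p\big(F(x)-\Fs\big)\to\tfrac12\phi t^2,\qquad\tfrac1p\nr r^2\to\tfrac13\phi t^3 .
\]
So the first bound in \eqref{eq:growth} and the bound \eqref{eq:holder} have the right dependence on both $\epsilon$ and $\phi$.
Up to the factor $\kappa$, the uncoupled problem is the worst case.

\subsection{The shifts cannot be dropped}
Take $d=0$, the fixed box $X=[0,1]^p$, and $\Lc_0(x)=\frac12\nr{\Pi x}^2$, where $\Pi:=I-\frac1p\mathbf1\mathbf1^\top$.
Then
\[
F(x)=\tfrac12\nr{\Pi(x+c)}^2-\tfrac12\nr{\Pi c}^2+\tfrac1p\ip{\mathbf1,x}\ip{\mathbf1,c}.
\]
For $t\in\{\frac14,\frac34\}$, let $x(t)$ be the projection of $t\mathbf1-c$ onto $X$.
The formula above gives
\[
F(x(t))-\Fs\le\tfrac12\sum_l\big(|c_l|-\tfrac14\big)_+^2+2|\ip{\mathbf1,c}| .
\]
The two points differ by $\frac12$ in every coordinate with $|c_l|\le\frac14$.

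If the $c_l$ are uniform on $[-\frac14,\frac14]$, both points have expected error $\Oc(p^{-1/2})$ per coordinate.
Bounded-density noise in $c$ alone therefore gives no dimension-free growth.

If the $c_l$ are centered Gaussians with $\sigma\le\frac14$, the expected error per coordinate is at most $e^{-1/(32\sigma^2)}+p^{-1/2}$, while the two points remain at distance of order $\sqrt p$.
Hence the exponential dependence on $M^2/\sigma^2$ in the growth bound of Corollary~\ref{co:lp} is necessary.

\section{The Proofs of the Main Results}\label{sec:proofs}
The model is invariant under exchanging $(x,c,X,\Lc_0)$ with $(y,b,Y,-\Lc_0)$.
Each statement in Subsections~\ref{subsec:structure}--\ref{subsec:eb} thus has a dual version, which we use without a separate proof.

\subsection{Preliminary results}
We need three standard facts.

\smallskip\noindent(i) \emph{Symmetrization and contraction} (see \cite{LT}).
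Let $R\subset\R^p$ be compact, $\Phi$ continuous on $R$, and $S\subset[p]$.
Let the $m_l$ be independent, and let the $\varsigma_l$ be independent uniform signs, independent of the $m_l$.
Suppose that $T(0,m)=0$ and that $T(\cdot,m)$ is $\omega(m)$-Lipschitz, with $\omega$ bounded.
Then
\begin{equation}\label{eq:sym}
\E\sup_{v\in R}\Big\{\sum_{l\in S}\big[\E T(v_l,m_l)-T(v_l,m_l)\big]-\Phi(v)\Big\}\le\E\sup_{v\in R}\Big\{2\sum_{l\in S}\varsigma_l\omega(m_l)v_l-\Phi(v)\Big\}.
\end{equation}
Indeed, introducing an independent copy of $m$ and splitting $\Phi$ in halves bounds the left side by $\E\sup_v\{2\sum_{l\in S}\varsigma_lT(v_l,m_l)-\Phi(v)\}$.
Averaging over one sign gives
\[
\tfrac12\sup_{v,v'}\big\{2T(v_l,m_l)-2T(v_l',m_l)+B(v)+B(v')\big\},
\]
where $B$ collects the other terms.
Bound the difference by $2\omega(m_l)|v_l-v_l'|$, remove the absolute value by symmetry in $(v,v')$, and repeat for each $l$.

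\smallskip\noindent(ii) \emph{The subproblem.}
Let $(\bar x,\bar y)$ be a saddle point of \eqref{eq:sub} with value $\bar P$, and let $\Gap(z)$ be the duality gap of $z\in Z$ in \eqref{eq:sub}.
Put $P(x):=\max_{y\in Y}\tilde\Lc(x,y)$, with maximizer $y(x)$.
The optimality conditions give
\begin{equation}\label{eq:subres}
\big(\lambda(\dot x-\bar x),\ \beta(\dot y-\bar y)\big)\in\Mc(\bar z).
\end{equation}
Strong convexity and strong concavity give
\begin{equation}\label{eq:subgap}
\tfrac\lambda2\nr{x-\bar x}^2+\tfrac\beta2\nr{y-\bar y}^2\le\Gap(z),\qquad\tfrac\beta2\nr{y(x)-\bar y}^2\le P(x)-\bar P\le\Gap(z).
\end{equation}
The second bound uses $\tilde\Lc(x,\bar y)\ge\bar P$.

\smallskip\noindent(iii) \emph{APCG} \cite{LLX}.
Let $P=\hat h+\sum_{i=1}^n\hat f_i(x_i)$, where the $\hat f_i$ are proper, closed, and convex.
Suppose that $\hat h$ is $\Lambda$-strongly convex and that each $\nabla_i\hat h$ is $L$-Lipschitz in $x_i$.
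After $k$ block updates, APCG satisfies
\begin{equation}\label{eq:apcg}
\E P(x^k)-\bar P\le\Big(1-\tfrac1n\sqrt{\Lambda/L}\Big)^k\Big(P(x^0)-\bar P+\tfrac\Lambda2\nr{x^0-\bar x}^2\Big).
\end{equation}
Moreover, $\nabla\hat h$ is $nL$-Lipschitz \cite{Nes}.

\subsection{Properties of the perturbed problem}\label{subsec:structure}
From here on, $a_1,\dots,a_p$ are the shifts of $X$.
Let $A:=\{l\in[p]:\xs_l\in\{a_l,a_l+1\}\}$ be the active set.
Let $\Fc$ be the completed $\sigma$-algebra generated by $\xi$, $Y$, $A$, and $(a_l)_{l\in A}$.

\begin{lemma}\label{le:structure}
Under Assumption~\ref{as:noise}, the following statements hold.
\begin{itemize}
\item[(a)] Almost surely, $\zs$ is unique, and there is a unique $\nu\in\partial F(\xs)$ with $-\nu\in\Nc_X(\xs)$.
It satisfies
\[
\Lc(x,\ys)-\Fs\ge\sum_{l\in A}|\nu_l|\,|x_l-\xs_l|\qquad\text{for all }x\in X.
\]
\item[(b)] For every $t>0$, we have $\E\sum_{l\in A}(1-|\nu_l|/t)_+\le\phi tp$.
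\item[(c)] The point $\zs$ is $\Fc$-measurable.
Given $\Fc$, the shifts $a_l$ with $l\in[p]\setminus A$ are independent, and $a_l$ has density proportional to $\pi_l$ on $(\xs_l-1,\xs_l)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The value $\Fs$ is a finite concave function of $c$, and every minimizer is a supergradient.
Since concave functions are differentiable almost everywhere, $\xs$ is almost surely unique.
The same holds for $\ys$.

The value $\Fs$ is also a finite convex function of the shift of $X$.
Any $\nu$ as in the statement is a subgradient of this function, because for $x\in X+u$,
\[
F(x)\ge\Fs+\ip{\nu,u}+\ip{\nu,x-u-\xs}\ge\Fs+\ip{\nu,u}.
\]
Hence there is almost surely at most one such $\nu$.
As $\xs$ minimizes $\Lc(\cdot,\ys)$ on $X$, one exists in $\partial_x\Lc(\xs,\ys)\subset\partial F(\xs)$.
The stated inequality is the subgradient inequality for this $\nu$.

(b) Fix all the data except $c_l$.
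Let $c_l<c_l'$ be two values for which the uniqueness in (a) holds and $\xs_l=a_l$.
If $(\xs,\nu)$ belongs to $c_l$, then $\xs$ is also optimal for $c_l'$, with $\nu_l$ increased by $c_l'-c_l$.
Thus $\nu_l-c_l$ is constant on the set of such values, and $\nu_l\ge0$ there.
The lower bound of coordinate $l$ therefore contributes at most $\phi\int_0^t(1-u/t)\,du=\phi t/2$.
The upper bound is treated in the same way, and Fubini's theorem gives the claim.

(c) For a fixed $A\subset[p]$, let $X_A$ be the set obtained from $X$ by dropping the bounds outside $A$.
A strict local minimizer of a convex function is its unique global minimizer.
Hence $F$ has a unique minimizer on $X$, with active set $A$, if and only if both of the following hold:
\begin{itemize}
\item $F$ has a unique minimizer $x^A$ on $X_A$, and $x^A_l\in\{a_l,a_l+1\}$ for all $l\in A$;
\item $x^A_l-1<a_l<x^A_l$ for all $l\notin A$.
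\end{itemize}
In that case $\xs=x^A$.
The first condition and $x^A$ do not involve the shifts outside $A$, and the second condition restricts each of them separately.
This gives the conditional law.
Finally, $X$ and $X_A$ coincide near $\xs$, so $\ys$ is the unique $y$ for which $(x^A,y)$ is a saddle point on $X_A\times Y$.
\end{proof}

The next lemma bounds the response of a minimizer to an independent change of the cost.

\begin{lemma}\label{le:response}
Let $G:\R^p\to\R$ be a random convex function such that $(G,X)$ is independent of $c$.
Let $\zeta\in\R^p$ have independent, symmetric, and bounded entries, and be independent of $G$ and the data.
If $t>0$ and $\tilde x$ minimizes $G(x)+\ip{c-t\zeta,x}$ on $X$, then
\[
\E\ip{\zeta,\tilde x-\xs}\le\phi t\,\E\nr\zeta^2 .
\]
\end{lemma}

\begin{proof}
We have $\E[\zeta_l(\xs_l-a_l)]=0$.
Condition on everything except $c_l$ and the sign of $\zeta_l$.
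Then $\tilde x_l-a_l=U(c_l-t\zeta_l)$ for some function $U:\R\to[0,1]$.
Adding the optimality inequalities for two values of the $l$-th cost shows that $U$ is nonincreasing.
The conditional expectation of $\zeta_l(\tilde x_l-a_l)$ is therefore at most
\[
\frac{\phi|\zeta_l|}2\int_\R\big[U(u-t|\zeta_l|)-U(u+t|\zeta_l|)\big]du\le\phi t\zeta_l^2 .
\]
Summing over $l$ completes the proof.
\end{proof}

\subsection{The key estimate: from width to diameter}
Lemma~\ref{le:response} limits the extent of the near-optimal set in a \emph{random} direction.
We now use the shifts to limit it in \emph{every} direction.
Fix $s\in(0,\frac12]$.
For $m\in(0,1)$ and $v\in\R$, define
\[
\omega(m):=\tfrac1s\mathbf 1\{\min(m,1-m)\le s\},\qquad T(v,m):=\omega(m)\,\mathrm{dist}(v,[-m,1-m]),
\]
and
\[
\chi_s(v):=\int_0^1T(v,m)\,dm=\int_0^1\omega(m)(|v|-m)_+\,dm .
\]
The function $\chi_s$ is convex, with $\chi_s(0)=0$ and $\chi_s(\pm1)=1$.
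For $|v|\le1$, this and the part of the integral over $(0,s)$ give
\begin{equation}\label{eq:chi}
(|v|-\tfrac s2)_+\le\chi_s(v)\le|v|,\qquad\text{and moreover}\quad\chi_{1/2}(v)=v^2 .
\end{equation}
Let $\zeta\in\R^p$ be independent of the data, with i.i.d.\ entries distributed as $\varsigma\,\omega(m)$, where $\varsigma$ is a uniform sign and $m$ is independent and uniform on $(0,1)$.
Then $\E\zeta_l^2=2/s$, and $\zeta_l=\pm2$ if $s=\frac12$.

\begin{lemma}\label{le:key}
Let $\Psi:\R^p\to\R$ be an $\Fc$-measurable continuous function with $\Psi(\xs)$ integrable and $\Psi(x)\ge\Lc(x,\ys)-\Fs$ for all $x$.
Let $\theta>0$ and $t:=8\kappa\theta$.
Then
\begin{equation}\label{eq:key}
\E\sup_{v\in X-\xs}\Big\{\sum_{l=1}^p\chi_s(v_l)-\frac{\Psi(\xs+v)}\theta\Big\}\le\frac2\theta\,\E\sup_{v\in X-\xs}\Big\{t\ip{\zeta,v}-\frac{\Psi(\xs+4v)}4\Big\}+(2\phi\theta+\delta)p .
\end{equation}
\end{lemma}

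\begin{proof}
For $l\notin A$, put $m_l:=\xs_l-a_l$, so that the constraint on $v_l$ reads $-m_l\le v_l\le1-m_l$.
By Lemma~\ref{le:structure}(c), the $m_l$ are independent given $\Fc$, with densities $q_l$ on $(0,1)$.
Let $I$ be the set of $l\notin A$ with $\sup q_l\le\kappa\inf q_l$.
This set is $\Fc$-measurable.

\emph{Step 1: coordinates outside $I$.}
If $l\notin A\cup I$, then \eqref{eq:flat} fails at $a_l$.
Since $\chi_s(v_l)\le1$, these coordinates contribute at most $\delta p$ in expectation.
For the active coordinates, \eqref{eq:chi} and Lemma~\ref{le:structure}(a),(b) give
\[
\E\sup_{v\in X-\xs}\Big\{\sum_{l\in A}\chi_s(v_l)-\frac{\Psi(\xs+v)}{2\theta}\Big\}\le\E\sum_{l\in A}\Big(1-\frac{|\nu_l|}{2\theta}\Big)_+\le2\phi\theta p .
\]
Put $\Phi(v):=\Psi(\xs+v)/(4\kappa\theta)$.
It remains to prove
\begin{equation}\label{eq:keygoal}
\E\sup_{v\in X-\xs}\Big\{\frac1{2\kappa}\sum_{l\in I}\chi_s(v_l)-\Phi(v)\Big\}\le\E\sup_{v\in X-\xs}\big\{8\ip{\zeta,v}-\Phi(4v)\big\},
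\end{equation}
since multiplying \eqref{eq:keygoal} by $2\kappa$ and adding the two bounds above yields \eqref{eq:key}.
We work conditionally on $\Fc$, so that $\xs$, $I$, and $\Phi$ are fixed.

\emph{Step 2: reserving some constraints.}
Let $\rho_l:=\frac12\inf q_l$.
Given all the data, label each $l\in I$ independently.
It receives each of the labels $1$ and $2$ with probability $\rho_l/q_l(m_l)$, and the label $0$ otherwise.
After averaging over $m_l$, each of the labels $1$ and $2$ has probability $\rho_l$, and $m_l$ is uniform on $(0,1)$ given either of them.

Let $S$ be the set of coordinates with label $1$.
Since $\rho_l/q_l(m_l)\ge1/(2\kappa)$, Jensen's inequality bounds the left side of \eqref{eq:keygoal} by
\begin{equation}\label{eq:key2}
\E\sup_{v\in X-\xs}\Big\{\sum_{l\in S}\chi_s(v_l)-\Phi(v)\Big\}.
\end{equation}

\emph{Step 3: using the reserved constraints.}
Let $R$ be the box obtained from $X-\xs$ by replacing its $l$-th side with $[-1,1]$ for each $l\in S$.
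Every $v\in X-\xs$ lies in $R$ and satisfies $T(v_l,m_l)=0$ for $l\in S$.
So \eqref{eq:key2} is at most
\[
\E\sup_{v\in R}\Big\{\sum_{l\in S}\big[\chi_s(v_l)-T(v_l,m_l)\big]-\Phi(v)\Big\}.
\]
Given the labels and the $m_l$ with $l\notin S$, the box $R$ is fixed and the $m_l$ with $l\in S$ are i.i.d.\ uniform.
We apply \eqref{eq:sym}, and then add the centered terms $2\zeta_lv_l$ for $l\notin S$ by Jensen's inequality.
This bounds \eqref{eq:key2} by
\begin{equation}\label{eq:key3}
\E\sup_{v\in R}\big\{2\ip{\zeta,v}-\Phi(v)\big\},\qquad\text{with $\zeta$ independent of $R$.}
\end{equation}

\emph{Step 4: returning to the original law.}
We construct a copy of $X-\xs$ that contains $\frac14R$.
\begin{itemize}
\item For label $1$, draw $m_l'$ afresh and uniformly from $[\frac14,\frac34]$.
\item For label $2$, put $m_l':=m_l/2$ if $m_l<\frac12$, and $m_l':=(1+m_l)/2$ otherwise.
\end{itemize}
Define the box $R'$ by taking the side $[-m_l',1-m_l']$ for these coordinates and keeping all other sides of $X-\xs$.

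Given label $2$, $m_l'$ is uniform on $(0,\frac14)\cup(\frac34,1)$.
The labels $1$ and $2$ are equally likely, so $m_l'$ is uniform on $(0,1)$ given that the label is nonzero.
The same is true of $m_l$.
Hence $R'$ has the law of $X-\xs$, and it is independent of $\zeta$.

For label $1$, the side of $R'$ contains $[-\frac14,\frac14]$.
For label $2$, we have $m_l'\ge m_l/2$ and $1-m_l'\ge(1-m_l)/2$.
All other sides of $R$ and $R'$ agree and contain $0$.
Thus $R\subset4R'$, and \eqref{eq:key3} is at most $\E\sup_{v\in R'}\{8\ip{\zeta,v}-\Phi(4v)\}$.
This is the right side of \eqref{eq:keygoal}.
\end{proof}

\subsection{The proof of Theorem~\ref{th:growth}: growth of the objective}\label{subsec:growth}
We prove a stronger statement that allows a fixed change $e\in\R^d$ of the right-hand side.
Define
\[
\Psi_e(x):=\max_{y\in Y}\big\{\Lc(x,y)+\ip{e,y-\ys}\big\}-\Fs,\qquad\text{so that }\Psi_0=F-\Fs .
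\]

\begin{lemma}\label{le:fixed}
For every deterministic $e\in\R^d$, $\theta>0$, and $s\in(0,\frac12]$,
\begin{equation}\label{eq:fixed}
\E\sup_{x\in X}\Big\{\sum_{l=1}^p\chi_s(x_l-\xs_l)-\frac{\Psi_e(x)}\theta\Big\}\le\Big(\frac{257\,\Gamma\theta}s+\delta\Big)p .
\end{equation}
\end{lemma}

\begin{proof}
The function $\Psi_e$ meets the conditions of Lemma~\ref{le:key}.
It is jointly convex in $(x,e)$ and $\Psi_0(\xs)=0$, so
\[
\tfrac14\Psi_e(\xs+4v)\ge\Psi_{e/4}(\xs+v).
\]
Let $\tilde x$ maximize $t\ip{\zeta,x}-\Psi_{e/4}(x)$ on $X$.
Since $\Psi_{e/4}\ge0$ on $X$, the supremum on the right side of \eqref{eq:key} is at most $t\ip{\zeta,\tilde x-\xs}$.
Lemma~\ref{le:response}, with $G(x):=\max_{y\in Y}\{\Lc_0(x,y)-\ip{b-e/4,y}\}$, bounds its expectation by $2\phi t^2p/s$.
As $t=8\kappa\theta$, the right side of \eqref{eq:key} is at most $(256\,\Gamma\theta/s+2\phi\theta+\delta)p$.
Finally, $2\phi\le\Gamma/s$.
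\end{proof}

Now take $e=0$.
With $s=\frac12$, \eqref{eq:chi} and \eqref{eq:fixed} bound the first expectation in \eqref{eq:growth} by $\epsilon/\theta+514\,\Gamma\theta+\delta$.
Minimizing over $\theta$ proves the first bound.

For general $s$, the same argument bounds the second expectation by $s/2+2\sqrt{257\,\Gamma\epsilon/s}+\delta$.
If $(\Gamma\epsilon)^{1/3}\le\frac1{18}$, we choose $s=9(\Gamma\epsilon)^{1/3}$.
Otherwise the second bound exceeds $1$ and holds trivially.
\hfill$\square$

\subsection{The proof of Theorem~\ref{th:eb}: the error bound}\label{subsec:eb}
Take $s=\frac12$, so that $\zeta\in\{\pm2\}^p$.
For $t>0$, let $(\tilde x,\tilde y)$ be the saddle point of $\Lc(x,y)-t\ip{\zeta,x}$ on $Z$.
The optimality of $\tilde y$ and Lemma~\ref{le:response} give
\begin{equation}\label{eq:tilde}
\Lc(\tilde x,\tilde y)\ge\Lc(\tilde x,\ys)\ge\Fs\qquad\text{and}\qquad t\,\E\ip{\zeta,\tilde x-\xs}\le4\phi t^2p .
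\end{equation}

We first show that the dual solution moves little:
\begin{equation}\label{eq:sens}
\E\nr{\tilde y-\ys}^2\le(47\kappa\phi t+\delta)N .
\end{equation}
The dual counterpart of $\Psi_e$ is $\Psi_e'(y):=\Fs-\min_{x\in X}\{\Lc(x,y)-\ip{e,x-\xs}\}$, where $e\in\R^p$.
By the optimality of $\tilde x$ and \eqref{eq:tilde},
\[
\Psi'_{t\zeta}(\tilde y)=\Fs-\Lc(\tilde x,\tilde y)+t\ip{\zeta,\tilde x-\xs}\le t\ip{\zeta,\tilde x-\xs}.
\]
Since $\zeta$ is independent of the data, we can apply the dual version of Lemma~\ref{le:fixed} conditionally on $\zeta$, with $e=t\zeta$ and any parameter $\theta'>0$.
This gives
\[
\E\nr{\tilde y-\ys}^2\le\frac{4\phi t^2p}{\theta'}+(514\,\Gamma\theta'+\delta)d,
\]
and the choice $\theta'=t/(11\kappa)$ proves \eqref{eq:sens}.

Next, fix $\theta>0$, put $t:=8\kappa\theta$, and define
\[
\Psi(x):=\max_{y\in Y}\Big\{\Lc(x,y)-\tfrac\theta2\nr{y-\ys}^2\Big\}-\Fs,\qquad\Xi^x:=\sup_{x\in X}\Big\{\nr{x-\xs}^2-\frac{\Psi(x)}\theta\Big\}.
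\]
The function $\Psi$ meets the conditions of Lemma~\ref{le:key}.
It is convex and vanishes at $\xs$, so $\Xi^x\ge0$ and $\frac14\Psi(\xs+4v)\ge\Psi(\xs+v)$.
For $x\in X$, we test the maximum at $\tilde y$ and use
\[
\Lc(x,\tilde y)\ge\Lc(\tilde x,\tilde y)+t\ip{\zeta,x-\tilde x}\ge\Fs+t\ip{\zeta,x-\tilde x}.
\]
This gives
\[
t\ip{\zeta,x-\xs}-\Psi(x)\le t\ip{\zeta,\tilde x-\xs}+\tfrac\theta2\nr{\tilde y-\ys}^2 .
\]
Inserting this bound, \eqref{eq:tilde}, and \eqref{eq:sens} into \eqref{eq:key} yields
\[
\E\Xi^x\le(514\,\Gamma\theta+\delta)p+(376\,\Gamma\theta+\delta)N .
\]
Define $\Psi'(y)$ and $\Xi^y$ symmetrically, and put $\Xi_\theta:=2(\Xi^x+\Xi^y)$.
Then $\E\Xi_\theta\le(2600\,\Gamma\theta+6\delta)N$.

Finally, let $r\in\Mc(z)$.
The sum $\Psi(x)+\Psi'(y)$ is the smoothed gap of \cite{Fer,TFC} centered at $\zs$.
By \eqref{eq:res},
\begin{align*}
\Psi(x)+\Psi'(y)&\le\max_{z'\in Z}\Big\{\ip{r,z-z'}-\tfrac\theta2\nr{z'-\zs}^2\Big\}\\
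&\le\nr r\nr{z-\zs}+\frac{\nr r^2}{2\theta}\le\frac\theta2\nr{z-\zs}^2+\frac{\nr r^2}\theta .
\end{align*}
Hence $\nr{z-\zs}^2\le\frac12\nr{z-\zs}^2+\nr r^2/\theta^2+\Xi^x+\Xi^y$, which is \eqref{eq:eb}.
The choice $\theta=\frac1{10}(\epsilon^2/\Gamma)^{1/3}$ gives \eqref{eq:holder}.
\hfill$\square$

\subsection{Two estimates for Algorithm~\ref{alg}}
\begin{lemma}\label{le:inner}
Let Assumption~\ref{as:struct} hold.
Suppose that $\Lambda:=\lambda+\mu_f>0$, and put $L:=\Lambda+L_h+\bar K^2/\beta$.
Then $\Solve(\dot x,\dot y,\lambda,\beta)$ can be implemented with at most
\[
n+\big\lceil2n\sqrt{L/\Lambda}\,\log(1+3nL/\eta)\big\rceil\quad\text{block updates.}
\]
\end{lemma}

\begin{proof}
The primal function of \eqref{eq:sub}, restricted to $X$, has the form required in (iii), with $\hat f_i:=f_i-\frac{\mu_f}2\nr\cdot^2+\iota_{X_i}$ and
\[
\hat h(x):=h(x)+\ip{c,x}+\tfrac\lambda2\nr{x-\dot x}^2+\tfrac{\mu_f}2\nr x^2+\max_{y\in Y}\Big\{\ip{Kx-b,y}-\psi(y)-\tfrac\beta2\nr{y-\dot y}^2\Big\}.
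\]
Indeed, the last term is a convex function of $Kx$ whose gradient is $(1/\beta)$-Lipschitz.

We first take a full proximal gradient step from $\dot x$ with step size $1/(nL)$, at the cost of $n$ block updates.
It produces $x^0$ with $P(x^0)-\bar P\le\frac{nL}2\nr{\dot x-\bar x}^2\le nLp/2$.
We then run $k$ steps of APCG, and return $x:=x^k$ and $y:=y(x)$.
By \eqref{eq:apcg} and strong convexity, the error $E:=P(x)-\bar P$ satisfies
\[
\E E\le q\,nLp,\qquad q:=\exp\big(-\tfrac kn\sqrt{\Lambda/L}\big).
\]
For every $x'\in X$, \eqref{eq:subgap} gives
\[
\tilde\Lc(x,y)-\tilde\Lc(x',y)=\tilde\Lc(x,\bar y)-\tilde\Lc(x',\bar y)+\ip{K(x-x'),y-\bar y}\le E+\nr K\sqrt{2pE/\beta}.
\]
The supremum of the left side over $x'$ is $\Gap(x,y)$.
Since $\nr K^2/\beta\le n\bar K^2/\beta\le nL$, we obtain $\E\,\Gap(x,y)\le3\sqrt q\,nLp$.
This is at most $\eta N$ for the stated number of steps.
\end{proof}

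The parameters of Algorithm~\ref{alg} and the condition $\delta\le\sqrt{\Gamma\epsilon}$ imply
\begin{equation}\label{eq:par}
\Gamma\tau^2=\epsilon,\qquad\delta\tau\le\epsilon,\qquad\epsilon/2\le2^{-J}\tau\le\epsilon .
\end{equation}
The next lemma analyzes Step~2 in both the convex and the strongly convex case.

\begin{lemma}\label{le:polish}
Suppose that for each $t\ge1$ there is a random variable $\Xi_t'\ge0$ with $\tau\E\Xi_t'\le Ct\epsilon N$ and
\begin{equation}\label{eq:eby}
\nr{y-\ys}^2\le\frac{2\nr{r_x}^2}{t\tau\gamma}+\frac{2\nr{r_y}^2}{t\tau^2}+\Xi_t'\qquad\text{for all }z\in Z,\ r\in\Mc(z).
\end{equation}
Suppose also that $\E\big[(\gamma-\mu_f)\nr{\hat x-\xs}^2+\tau\nr{\hat y-\ys}^2\big]\le C\epsilon N$.
Then $\E[F(x^{\out})-\Fs]\le C\epsilon N$, with a larger constant.
\end{lemma}

\begin{proof}
Put $\lambda_j:=2^j\gamma-\mu_f$, $\beta_j:=2^{-j}\tau$, $V:=\nr{\hat y-\ys}^2$, and
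\[
F_\beta(x):=\max_{y\in Y}\Big\{\Lc(x,y)-\tfrac\beta2\nr{y-\hat y}^2\Big\}.
\]
For the $j$-th subproblem of Step~2, let $(\bar x,\bar y)$ be the saddle point, $\bar P_j$ the value, and $G_j$ the gap of the returned point.
Define $\Delta_j:=\bar P_j-\Fs+\frac\tau2V$.
Testing $F_{\beta_j}$ at $\ys$, and testing the first subproblem at $\xs$, we get
\begin{equation}\label{eq:delta}
\tfrac{\lambda_j}2\nr{\bar x-u^j}^2\le\Delta_j,\qquad\Delta_0\le\tfrac{\lambda_0}2\nr{\hat x-\xs}^2+\tfrac\tau2V .
\end{equation}

We first bound $W:=\nr{\bar y-\hat y}^2$.
By \eqref{eq:subres} and \eqref{eq:delta}, $\bar z$ has a KKT residual with $\nr{r_x}^2\le2\lambda_j\Delta_j$ and $\nr{r_y}^2\le\tau^2W$.
Applying \eqref{eq:eby} with $t_j:=8(j+1)^2$ gives
\[
W\le2V+2\nr{\bar y-\ys}^2\le2V+\frac{8\lambda_j\Delta_j}{t_j\tau\gamma}+\frac W2+2\Xi'_{t_j}.
\]
Since $\lambda_j\beta_j\le\tau\gamma$, it follows that
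\begin{equation}\label{eq:W}
\beta_jW\le\frac{2\Delta_j}{(j+1)^2}+4\beta_j(V+\Xi'_{t_j}).
\end{equation}

Next, we bound the effect of halving $\beta_j$.
Let $y^+$ attain $F_{\beta_j}(u^{j+1})$.
By strong concavity, every $y\in Y$ satisfies
\begin{align*}
\Lc(u^{j+1},y)-\tfrac{\beta_j}4\nr{y-\hat y}^2&\le F_{\beta_j}(u^{j+1})+\tfrac{\beta_j}4\nr{y-\hat y}^2-\tfrac{\beta_j}2\nr{y-y^+}^2\\
&\le F_{\beta_j}(u^{j+1})+\tfrac{\beta_j}2\nr{y^+-\hat y}^2 .
\end{align*}
By \eqref{eq:subgap}, $F_{\beta_j}(u^{j+1})\le\bar P_j+G_j$ and $\frac{\beta_j}2\nr{y^+-\hat y}^2\le\beta_jW+2G_j$.
The next subproblem is centered at $u^{j+1}$, so $\bar P_{j+1}\le F_{\beta_j/2}(u^{j+1})$.
Together with \eqref{eq:W}, these bounds give
\[
\Delta_{j+1}\le\Big(1+\frac2{(j+1)^2}\Big)\Delta_j+4\cdot2^{-j}\tau(V+\Xi'_{t_j})+3G_j .
\]
The product $\prod_j(1+2/(j+1)^2)$ and the series $\sum_j2^{-j}t_j$ converge.
Moreover, $\sum_j\E G_j\le(J+1)\eta N\le2\epsilon N$.
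Taking expectations therefore gives $\E\Delta_J\le C\epsilon N$.
Finally, by \eqref{eq:par},
\[
F(x^{\out})\le F_{\beta_J}(u^{J+1})+\tfrac12\beta_Jd\le\Fs+\Delta_J+G_J+\epsilon N. \qedhere
\]
\end{proof}

\subsection{The proof of Theorem~\ref{th:cvx}: general convex case}\label{subsec:cvx}
Here $\gamma=\tau$.
Let $\bar z$ be the saddle point of the $j$-th subproblem of Step~1.
It has the residual $r=\tau(z^j-\bar z)$.
By \eqref{eq:res}, $\ip{r,\bar z-\zs}\ge0$, and hence $\nr r\le\tau\nr{z^j-\zs}$.
Theorem~\ref{th:eb} with $\theta=4\tau$ gives
\[
\nr{\bar z-\zs}^2\le\tfrac18\nr{z^j-\zs}^2+\Xi_{4\tau}.
\]
Let $E_j:=\tau\E\nr{z^j-\zs}^2$.
By \eqref{eq:subgap} and \eqref{eq:par},
\[
E_{j+1}\le\tfrac14E_j+2\tau\E\Xi_{4\tau}+4\eta N\le\tfrac14E_j+C\epsilon N.
\]
Since $4^{-J}E_0\le4^{-J}\tau N\le\epsilon N$, we conclude that
\begin{equation}\label{eq:phase1}
E_J\le C\epsilon N\qquad\text{and}\qquad E_{J+1}\le C\epsilon N .
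\end{equation}

Theorem~\ref{th:eb} with $\theta=\sqrt t\,\tau$ implies \eqref{eq:eby}.
Lemma~\ref{le:polish} thus gives the primal bound in \eqref{eq:rates}.
Step~3 is Step~2 with the roles of $x$ and $y$ exchanged.
Theorem~\ref{th:eb} and the guarantee of $\Solve$ are symmetric under this exchange, so the same argument gives the dual bound.
The distance bound follows from these two bounds and from Lemma~\ref{le:fixed} and its dual version, with $e=0$, $s=\frac12$, and $\theta=\tau$.

There are $3(J+1)$ calls to $\Solve$.
In each of them, $\lambda\beta=\tau^2$ and $\epsilon/2\le\lambda\le2/\Gamma$.
Hence $L/\Lambda\le2Q$ and $L/\eta\le4QJ/(\Gamma\epsilon)$, and Lemma~\ref{le:inner} gives the stated number of block updates.
\hfill$\square$

\subsection{The proof of Theorem~\ref{th:scvx}: strongly convex case}\label{subsec:scvx}
Here $\gamma=\mu_f$.
We first verify \eqref{eq:eby}.
Let $r\in\Mc(z)$ and $\theta:=t\tau$ with $t\ge1$.
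Strong convexity adds $-\frac{\mu_f}2\nr{x-x'}^2$ to the right side of \eqref{eq:res}.
Therefore,
\[
D^\star-D(y)\le\max_{x'\in X}\{\Lc(x,\ys)-\Lc(x',y)\}\le\frac{\nr{r_x}^2}{2\mu_f}+\frac{\nr{r_y}^2}{2\theta}+\frac\theta2\nr{y-\ys}^2 .
\]
By the dual version of Lemma~\ref{le:fixed}, we have $\nr{y-\ys}^2\le(D^\star-D(y))/\theta+\Xi$ for all $y\in Y$, where $\Xi\ge0$ and $\E\Xi\le(514\,\Gamma\theta+\delta)d$.
Combining the two inequalities gives
\[
\nr{y-\ys}^2\le\frac{\nr{r_x}^2}{t\tau\mu_f}+\frac{\nr{r_y}^2}{t^2\tau^2}+2\Xi .
\]
In view of \eqref{eq:par}, this proves \eqref{eq:eby} with $\Xi_t':=2\Xi$.

In Step~1 we have $\lambda=0$.
The saddle point of the $j$-th subproblem thus has a residual with $r_x=0$ and, as before, $\nr{r_y}\le\tau\nr{y^j-\ys}$.
Using \eqref{eq:eby} with $t=16$, the argument of Subsection~\ref{subsec:cvx} proves \eqref{eq:phase1} for $E_j:=\tau\E\nr{y^j-\ys}^2$.
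Since $\gamma-\mu_f=0$, Lemma~\ref{le:polish} gives the primal bound.

The last subproblem of Step~1 has the dual function $D(y)-\frac\tau2\nr{y-y^J}^2$.
Comparing $\hat y$ with $\ys$ gives
\[
\E[D^\star-D(\hat y)]\le\tfrac12E_J+\eta N\le C\epsilon N .
\]
The distance bound again follows from Lemma~\ref{le:fixed}.

Each of the $2(J+1)$ calls to $\Solve$ has $\Lambda\beta=\mu_f\tau$ and $\mu_f\le\Lambda\le2\mu_f/\sqrt{\Gamma\epsilon}$.
Thus $L/\Lambda\le Q$ and $L/\eta\le2QJ\,\Gamma\mu_f(\Gamma\epsilon)^{-3/2}$.
Lemma~\ref{le:inner} completes the proof.
\hfill$\square$

\subsection{The proof of Corollary~\ref{co:lp}}\label{subsec:cor}
Let $B:=\left(\begin{smallmatrix}H&K^\top\\-K&0\end{smallmatrix}\right)$ and $\alpha:=\sigma/(2M)$.
Then $(\nabla_x\Lc,-\nabla_y\Lc)(z)=Bz+\xi$ and $\nr B\le M$.
We can realize $\xi$ as $\xi'+\xi''+Ba$, where $\xi'$, $\xi''$, and $a$ are independent Gaussian vectors with respective covariances
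\[
\tfrac{\sigma^2}2I,\qquad\tfrac{\sigma^2}2I-\alpha^2BB^\top\succeq0,\qquad\alpha^2I .
\]
In the variable $z':=z+a$, the box is $a+[0,1]^N$ and $Bz+\xi=Bz'+\xi'+\xi''$.
Condition on $\xi''$ and absorb it into $\Lc_0$.
Up to an additive constant, the problem is then a translate of one that satisfies Assumption~\ref{as:noise} with the data $(\xi',a)$.
The density of $\xi_l'$ is at most $1/\sigma$, and \eqref{eq:gausskappa} shows that the stated $\kappa$ is admissible.

Translation preserves distances, residuals, and gaps.
It also maps the center of the box and the subproblems \eqref{eq:sub} to their counterparts, so the algorithm does not need to know $a$.
Averaging over $\xi''$, and over $a$ given $\xi$ in the definition of $\Xi_\theta$, proves the claim.
\hfill$\square$

\section{Conclusions}
Independent noise in the linear terms and in the position of the box gives every convex-concave problem a dimension-free error bound, with the same exponent as a problem that has no coupling at all.
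A randomized block-coordinate primal-dual algorithm turns this bound into the rates $\Ot(n^2/k^2)$ and $\Ot(n^4/k^4)$ for every coupling matrix.
Two questions remain open.
The first is whether a method can exploit the cubic $\ell_1$-growth in \eqref{eq:growth} to converge faster still.
The second is whether the analysis extends to hard equality constraints, whose multipliers are unbounded.

\end{document}
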